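\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\qquad$\Box$\medskip}
\newcommand{\C}{\mathbb C}
\newcommand{\CH}{\mathbb C_{\rm H}}
\newcommand{\R}{\mathscr R}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\coker}{coker}

\begin{document}

\begin{center}
{\LARGE The extremal ranks and inertias of $A-BX-XB^*$\\[3pt] over all Hermitian matrices $X$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
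Let $A$ be a complex Hermitian matrix and $B$ a complex square matrix of the same order, with any Jordan form. We determine the pairs $(p,q)$ for which some Hermitian $X$ gives the Lyapunov residual
$$
A-BX-XB^*
$$
at most $p$ positive and at most $q$ negative eigenvalues. We also solve the same problem with ``at least'' in place of ``at most''. This yields closed formulas for the minimal and maximal rank and partial inertias of the residual, and for its least rank subject to $BX+XB^*\preccurlyeq A$ when this inequality is feasible. The formulas use ranks and inertias of explicit block matrices attached to the eigenvalues of $B$.

\section{Introduction}

We use the following notation.
\begin{enumerate}
\item[] $\C^{m\times n}$ is the set of complex $m\times n$ matrices, and $\CH^m$ the set of Hermitian matrices of order $m$;
\item[] $A^*$, $r(A)$, $\R(A)$ and $\ker A$ are the conjugate transpose, rank, range and null space of $A$;
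\item[] $i_+(A)$ and $i_-(A)$ count the positive and negative eigenvalues of $A\in\CH^m$, and $\sig A=i_+(A)-i_-(A)$ is its signature;
\item[] $A\preccurlyeq A'$ means that $A'-A$ is positive semi-definite;
\item[] Hermitian forms are linear in the first argument and may be degenerate.
\end{enumerate}

Tian \cite{T13} studied several linear matrix inequalities through the extremal ranks and inertias of their residuals. Section 6 of his paper treats
\begin{equation}\label{phi}
\phi(X)=A-BX-XB^*,\qquad A,\,X\in\CH^m,\quad B\in\C^{m\times m},
\end{equation}
under the constraint $BXB^*=C$. The calculation depends on this constraint. Substituting its general solution turns $\phi$ into an expression $G-PVQ-(PVQ)^*$ with a free matrix $V$, whose extremal values are known \cite{LT}. No power of $B$ beyond the second appears in the answer. We ask what happens when the constraint is removed.

\medskip
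\noindent{\bf Problem.} How small and how large can $i_+[\phi(X)]$ and $i_-[\phi(X)]$ be made, separately and simultaneously, as $X$ runs over all of $\CH^m$?
\medskip

Some cases are known. If $B$ is diagonalizable with purely imaginary spectrum, the problem concerns Hermitian matrices with prescribed diagonal blocks, whose inertias were determined by Cain \cite{Cain}. The strict Kalman--Yakubovich--Popov lemma decides whether $\phi(X)$ can be positive definite. Whether it can be positive semi-definite, that is, whether $\min i_-[\phi(X)]=0$, is more delicate when $B$ has Jordan blocks on the imaginary axis. Scherer \cite{Sch} gave an algebraic test for this. Ran and Rodman \cite{RR} solved a related minimization problem for indefinite factorizations of matrix polynomials. For the rank of the Sylvester residual $A-BY+YC$, Lin and Wimmer \cite{LW} proposed a formula extending Roth's theorem \cite{Roth}. Ferrante and Wimmer \cite{FW} proved it under semisimplicity or nonderogatory assumptions, and Shi, Zhang and Zhang \cite{SZZ} recently showed that it fails in general. To our knowledge, the minimal partial inertias of (\ref{phi}) have not been determined for general $B$.

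To state the answer, define for $A\in\C^{m\times n}$, $B\in\C^{m\times m}$ and $C\in\C^{n\times n}$
\begin{align}
&S_k=\sum_{j=0}^{k-1}B^jAC^{k-1-j}\quad(S_0=0),\qquad
M_k=M_k(A,B,C)=\begin{bmatrix}S_k&B^k\\ C^k&0\end{bmatrix},\label{Sk}\\
&\rho_k(A,B,C)=r(M_k)+r(M_{k-1})
-r\begin{bmatrix}S_k&B^{k-1}\\ C^k&0\end{bmatrix}
-r\begin{bmatrix}S_k&B^{k}\\ C^{k-1}&0\end{bmatrix}.\label{rhok}
\end{align}
For the function (\ref{phi}), put $T=\ii B$. For $z\in\C$ and $\omega\in\mathbb R$, let
$$
\rho_k(z)=\rho_k(A,\,T-zI,\,T^*-zI),\quad
M_k(\omega)=M_k(A,\,T-\omega I,\,T^*-\omega I),\quad
\sigma_k(\omega)=\sig M_k(\omega).
$$
Write $k'$ for the odd and $k''$ for the even member of $\{k-1,k\}$, and set
\begin{align}
&\mu_\pm=\max_{\omega\in\mathbb R,\ 1\le k\le m}\ \tfrac12\bigl(\rho_k(\omega)\pm\sigma_{k'}(\omega)+|\sigma_{k''}(\omega)|\bigr),\label{mu}\\
&\rho=\max_{z\in\C,\ 1\le k\le m}\rho_k(z),\qquad
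\nu_\pm=\min_{\omega\in\mathbb R}\,i_\pm[M_1(\omega)].\label{nu}
\end{align}
Away from the eigenvalues of $T$ we have $\rho_k=\sigma_k=0$ and $i_\pm(M_1)=m$, so only finitely many points need to be examined. We prove that, for integers $p,q\ge0$,
\begin{align*}
i_+[\phi(X)]\le p,\ \ i_-[\phi(X)]\le q\ \text{ for some }X\in\CH^m
&\iff p\ge\mu_+,\ \ q\ge\mu_-,\ \ p+q\ge\rho,\\
i_+[\phi(X)]\ge p,\ \ i_-[\phi(X)]\ge q\ \text{ for some }X\in\CH^m
&\iff p\le\nu_+,\ \ q\le\nu_-,\ \ p+q\le m.
\end{align*}
The first equivalence is the main result. In contrast with the constrained problem, all powers of $B$ up to the $m$th take part in it.

Section 2 encodes the residual by a sequence of vector spaces joined by maps in both directions. Section 3 computes the minimal rank of the Sylvester residual, which is needed for the non-real eigenvalues of $T$. Sections 4 and 5 prove the two equivalences. Section 6 extends them to Stein residuals and lists what remains open.

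\section{Preliminaries}

We quote two known results.

\begin{lemma}\label{Lblock}
Let $S$, $B$ and $C$ be matrices of compatible sizes.
\begin{enumerate}
\item[{\rm(a)}] {\rm\cite{MS}} The map $\ker C\to\C^m/\R(B)$ induced by $S\in\C^{m\times n}$ has rank
$r\left[\begin{smallmatrix}S&B\\ C&0\end{smallmatrix}\right]-r(B)-r(C)$.
\item[{\rm(b)}] {\rm\cite{T10}} If $S$ is Hermitian, the form $y^*Sx$ on $\ker B^*$ has partial inertias
$i_\pm\left[\begin{smallmatrix}S&B\\ B^*&0\end{smallmatrix}\right]-r(B)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Theorem 5.1.1]{GLR}}]\label{Lcan}
Let $t$ be a nilpotent operator on a finite-dimensional complex space, selfadjoint for a nondegenerate Hermitian form $[\cdot,\cdot]$. Then the space is an orthogonal sum of subspaces with bases $x,tx,\dots,t^{n-1}x$, where $t^nx=0$ and, for a sign $\varepsilon$ depending on the summand, $[t^ax,t^bx]$ equals $\varepsilon$ if $a+b=n-1$ and $0$ otherwise. In particular, the signature of the form has absolute value at most $\dim\ker t$.
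\end{lemma}

Fix an integer $N\ge1$. A {\it ladder} $V$ consists of finite-dimensional complex spaces $V_0=0,V_1,\dots,V_N$ and linear maps $u_k:V_{k-1}\to V_k$ and $d_k:V_k\to V_{k-1}$ such that
\begin{equation}\label{rel}
u_kd_k=d_{k+1}u_{k+1}\qquad(1\le k<N).
\end{equation}
We call $k$ the degree of $V_k$, and omit the subscripts of $u$ and $d$ when they are clear. A {\it morphism} is a family of linear maps $V_k\to V_k'$ commuting with $u$ and $d$. Subladders, quotients and direct sums are formed degree by degree. Such diagrams, with and without forms, were used by Kraft and Procesi \cite{KP1,KP2} to study nilpotent matrices. They are the modules over the Auslander algebra of $\C[t]/(t^N)$, and Lemma \ref{Llift}(a) below is a standard fact about that algebra.

For $1\le k\le N$, define
\begin{align}
\rho_k(V)&=\dim V_{k-1}+\dim V_k-r(u_k)-r(d_k)\nonumber\\
&=\dim\ker u_k+\dim\ker d_k=\dim\coker u_k+\dim\coker d_k.\label{rhoV}
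\end{align}
The last two expressions show that {\it $\rho_k$ does not increase on passing to a subladder or a quotient}. It is also additive on direct sums, and
\begin{equation}\label{dimb}
\dim V_k\le\dim V_{k-1}+\rho_k(V).
\end{equation}

For $B\in\C^{m\times m}$, $C\in\C^{n\times n}$ and an integer $h\ge0$, we use three ladders.
\begin{enumerate}
\item[] $\K(C)$ has spaces $\ker C^k$; here $u$ is the inclusion and $d$ is multiplication by $C$.
\item[] $\Q(B)$ has spaces $\C^m/\R(B^k)$; here $u$ is induced by $B$ and $d$ is the projection.
\item[] $\F^h$ has spaces $(\C^h)^k$; here $u$ appends a zero and $d(x_1,\dots,x_k)=(x_2,\dots,x_k)$.
\end{enumerate}
Note that $\rho_k(\F^h)=h$. Matrices $W\in\C^{h\times n}$ and $U\in\C^{m\times h}$ define morphisms $\Phi_W:\K(C)\to\F^h$ and $\Psi_U:\F^h\to\Q(B)$, given in degree $k$ by
$$
\Phi_Wx=(Wx,\,WCx,\dots,WC^{k-1}x),\qquad
\Psi_U(x_1,\dots,x_k)=\sum_{j=1}^kB^{k-j}Ux_j+\R(B^k).
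$$
We write $A\equiv A'$ mod $(B,C)$ if $A-A'=BY-YC$ for some $Y$.

\begin{lemma}\label{LSigma}
Let $A\in\C^{m\times n}$, and let $S_k$ be as in {\rm(\ref{Sk})}.
\begin{enumerate}
\item[{\rm(a)}] The $S_k$ induce a morphism $\Sigma_A:\K(C)\to\Q(B)$, linear in $A$, and $\Sigma_{UW}=\Psi_U\Phi_W$.
\item[{\rm(b)}] The image $V(A)$ of $\Sigma_A$ satisfies $\rho_k(V(A))=\rho_k(A,B,C)$.
\item[{\rm(c)}] If $A\equiv0$ {\rm mod} $(B,C)$, then $\Sigma_A=0$. The converse holds if $C^N=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions and the identities
\begin{equation}\label{rec}
S_k=BS_{k-1}+AC^{k-1}=S_{k-1}C+B^{k-1}A.
\end{equation}
In $V(A)$, the range of $d_k$ is $S_k\ker C^k$ modulo $\R(B^{k-1})$, and the range of $u_k$ is $S_k\ker C^{k-1}$ modulo $\R(B^k)$. Apply Lemma \ref{Lblock}(a) to the four terms in the first line of (\ref{rhoV}). The ranks of the powers of $B$ and $C$ cancel, which gives (b).

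If $A=BY-YC$, then $S_k=B^kY-YC^k$, so $\Sigma_A=0$. Conversely, let $\Sigma_A=0$ and $C^N=0$. For each chain $v,Cv,\dots,C^{k-1}v$ in a Jordan basis of $C$, choose $x$ with $B^kx=S_kv$ and define
$$
YC^jv=B^jx-S_jv\qquad(0\le j<k).
$$
This equality also holds for $j=k$, where both sides vanish. By (\ref{rec}),
$(BY-YC)C^jv=(S_{j+1}-BS_j)v=AC^jv$ for $0\le j<k$.
\end{proof}

\begin{lemma}\label{Llift}
Suppose that $C^N=0$.
\begin{enumerate}
\item[{\rm(a)}] Every morphism $\K(C)\to V$ lifts along every surjective morphism $V'\to V$.
\item[{\rm(b)}] Every morphism $\K(C)\to\F^h$ equals $\Phi_W$ for some $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we may assume that $C$ has a single Jordan chain $v,Cv,\dots,C^{n-1}v$, with $n\le N$. Regard $v$ as an element of degree $n$. In degree $k$, the vectors $C^jv=u^{k-n+j}d^jv$ with $\max\{0,n-k\}\le j<n$ form a basis. If $x$ is an element of degree $n$ in any ladder, then $d^nx=0$, and (\ref{rel}) shows that $C^jv\mapsto u^{k-n+j}d^jx$ is a morphism. It is the only one sending $v$ to $x$. Thus it suffices to lift the image of $v$.

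For (b), let $W$ be the first coordinate of the morphism in degree $N$. Since the morphism commutes with $u$, its first coordinate in every degree is a restriction of $W$. Since it commutes with $d$, its $j$th coordinate is $WC^{j-1}$.
\end{proof}

We shall enlarge ladders by adjoining a vector $f$ in degree $k$ with prescribed $df=a$ and $uf=b$. For $1\le k<N$, the pairs allowed by (\ref{rel}) form the space
$$
Z_k=\{(a,b)\in V_{k-1}\oplus V_{k+1}\mid u_ka=d_{k+1}b\}.
$$
It has the subspaces
$$
Z_k'=\{(a,b)\in Z_k\mid a\in d_kV_k\},\qquad Z_k''=\{(a,b)\in Z_k\mid b\in u_{k+1}V_k\}.
$$
A pair in $Z_k'$ will raise $\rho_k$, and a pair in $Z_k''$ will raise $\rho_{k+1}$. The next lemma shows that if just one of these increases is unavoidable, it falls on the smaller of the two numbers.

\begin{lemma}\label{Lcount}
Let $V$ be a ladder and $1\le k<N$.
\begin{enumerate}
\item[{\rm(a)}] $\dim(Z_k/Z_k')-\dim(Z_k/Z_k'')=\rho_k(V)-\rho_{k+1}(V)$.
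\item[{\rm(b)}] If $Z_k'=Z_k$ and $d_{k+1}$ is surjective, then $d_k$ is surjective.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{rel}), the maps $u_k$ and $d_{k+1}$ induce
$$
\bar u:\coker d_k\to\coker d_{k+1},\qquad \bar d:\coker u_{k+1}\to\coker u_k.
$$
The two projections of $Z_k$ give $Z_k/Z_k'\cong\ker\bar u$ and $Z_k/Z_k''\cong\ker\bar d$. The first isomorphism proves (b). Both $\bar u$ and $\bar d$ have cokernel $V_k/(u_kV_{k-1}+d_{k+1}V_{k+1})$. If its dimension is $c$, then
\begin{align*}
\dim\ker\bar u&=\dim\coker d_k-\dim\coker d_{k+1}+c,\\
\dim\ker\bar d&=\dim\coker u_{k+1}-\dim\coker u_k+c.
\end{align*}
Subtracting gives (a).
\end{proof}

The last lemma separates the eigenvalues. Its hypothesis can always be arranged by replacing $(A,B,C)$ with $(PAQ,PBP^{-1},Q^{-1}CQ)$, which does not change (\ref{rhok}).

\begin{lemma}\label{Lloc}
Let $B=\diag(zI+B_z)$ and $C=\diag(zI+C_z)$, where $z$ runs over a finite subset of $\C$ and $B_z$, $C_z$ are nilpotent, possibly of order zero. Partition $A=[A_{zw}]$ accordingly.
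\begin{enumerate}
\item[{\rm(a)}] $A\equiv0$ {\rm mod} $(B,C)$ if and only if $A_{zz}\equiv0$ {\rm mod} $(B_z,C_z)$ for every $z$.
\item[{\rm(b)}] $\rho_k(A,B-zI,C-zI)=\rho_k(A_{zz},B_z,C_z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the $(z,w)$ block, the map $Y\mapsto BY-YC$ is $z-w$ times the identity plus a nilpotent map. It is therefore bijective for $z\ne w$, which proves (a). Part (b) follows from Lemma \ref{LSigma}(b) and the identifications $\K(C-zI)=\K(C_z)$ and $\Q(B-zI)=\Q(B_z)$.
\end{proof}

\section{The minimal rank of $A-BY+YC$}

The following auxiliary formula is a difference of sums of ranks, like Woerdeman's formula for triangular completions \cite{Woe}.

\begin{theorem}\label{TSyl}
Let $A\in\C^{m\times n}$, $B\in\C^{m\times m}$, $C\in\C^{n\times n}$ and $N\ge\max\{m,n\}$. Then
\begin{equation}\label{syl}
\min_{Y\in\C^{m\times n}}r(A-BY+YC)=\max_{z\in\C,\ 1\le k\le N}\rho_k(A,\,B-zI,\,C-zI).
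\end{equation}
\end{theorem}

\begin{proof}
Suppose that $A\equiv UW$ mod $(B,C)$, where $U$ has $h$ columns. By Lemma \ref{LSigma}, $V(A)$ is the image of $\Psi_U\Phi_W$, and hence a quotient of a subladder of $\F^h$. Thus $\rho_k(A,B,C)\le h$. Subtracting $zI$ from both $B$ and $C$ does not change $BY-YC$. This proves ``$\ge$'' in (\ref{syl}).

Now let $h$ be the right side of (\ref{syl}), and assume first that $B$ and $C$ are nilpotent. Choose a maximal subladder $V$ of $\Q(B)$ subject to $V\supseteq V(A)$ and $\rho_k(V)\le h$ for all $k$. We claim that every $d_k$ is surjective on $V$.

If $a\in V_{N-1}\setminus d_NV_N$, adjoin to $V_N$ a preimage of $a$ in $\Q(B)$. Both $\dim V_N$ and $r(d_N)$ rise by one, so no $\rho_k$ changes. This contradicts maximality, so $d_N$ is surjective.

Suppose next that $Z_k'\ne Z_k$ for some $k<N$. Choose $(a,b)\in Z_k\setminus Z_k'$, also outside $Z_k''$ if $Z_k''\ne Z_k$. This is possible because a vector space is not the union of two proper subspaces. Representatives of $a$ and $b$ in $\C^m$ satisfy $b=Ba+B^kc$ for some $c$. The class $f$ of $a+B^{k-1}c$ in degree $k$ has $df=a$ and $uf=b$. It is not in $V_k$, so adjoining it gives a larger subladder. By (\ref{rhoV}), only $\rho_{k+1}$ can change. It does so only if $Z_k''=Z_k$, and then it rises by one. In that case Lemma \ref{Lcount}(a) gives $\rho_{k+1}(V)<\rho_k(V)\le h$. Maximality is contradicted in either case. Hence $Z_k'=Z_k$ for all $k<N$, and Lemma \ref{Lcount}(b) proves the claim.

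Since $B^N=0$, we have $V_N\subseteq\C^m$. The subspace $BV_N=u_Nd_NV_N=u_NV_{N-1}$ has codimension at most $h$ in $V_N$. Choose $U\in\C^{m\times h}$ whose columns lie in $V_N$ and span it modulo $BV_N$. Then $\Psi_U$ has image $V_N$ in degree $N$. All maps $d$ in $\F^h$ and $V$ are surjective, so the image of $\Psi_U$ is $V$. By Lemma \ref{Llift}, $\Sigma_A=\Psi_U\Phi_W=\Sigma_{UW}$ for some $W$. Lemma \ref{LSigma}(c) gives $A\equiv UW$.

In general, use the block form of Lemma \ref{Lloc}. The nilpotent case gives $A_{zz}\equiv U_zW_z$ mod $(B_z,C_z)$, with $h$ columns in every $U_z$. Stack the $U_z$ to form $U$ and place the $W_z$ side by side to form $W$. Then $A\equiv UW$ mod $(B,C)$.
\end{proof}

\section{The minimal rank and inertias of $A-BX-XB^*$}

For integers $p,q\ge0$, put
$$
h=p+q,\qquad D=\diag(I_p,-I_q),\qquad
s_k=\begin{cases}p-q,&k\text{ odd},\\ 0,&k\text{ even}.\end{cases}
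$$
A Hermitian matrix has $i_+\le p$ and $i_-\le q$ exactly when it has the form $W^*DW$. We therefore look for such a matrix among the values of $\phi$.

A {\it Hermitian ladder} is a ladder with a Hermitian form on each $V_k$ such that
\begin{equation}\label{adj}
[u_kx,y]_k=[x,d_ky]_{k-1}\qquad(x\in V_{k-1},\ y\in V_k).
\end{equation}
We write $\sigma_k(V)$ for the signature in degree $k$, and call $V$ nondegenerate if all its forms are. A morphism is {\it isometric} if it preserves the forms; it need not be injective. By (\ref{adj}), the orthogonal complement of a subladder is a subladder.

\begin{lemma}\label{Lsig}
For a nondegenerate Hermitian ladder $V$,
$$
\rho_k(V)\ge|\sigma_k(V)|+|\sigma_{k-1}(V)|,
$$
and the two sides have the same parity.
\end{lemma}

\begin{proof}
The maps $u_k$ and $d_k$ are adjoint, so they have equal rank. Hence $\rho_k(V)$ has the parity of $\dim V_k+\dim V_{k-1}$, and so does the right side.

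For $\varepsilon=\pm1$, give $V_{k-1}\oplus V_k$ the form $\varepsilon[\cdot,\cdot]_{k-1}\oplus[\cdot,\cdot]_k$. The map $t(x,y)=(\varepsilon d_ky,u_kx)$ is selfadjoint, and $\dim\ker t=\rho_k(V)$. It is also nilpotent. Indeed $u_1d_1=0$, and for $k\ge2$ the map $u_kd_k$ is nilpotent whenever $d_ku_k=u_{k-1}d_{k-1}$ is. Lemma \ref{Lcan} gives $|\sigma_k(V)+\varepsilon\sigma_{k-1}(V)|\le\rho_k(V)$ for both signs.
\end{proof}

To enlarge a Hermitian ladder without changing its signatures, we adjoin two vectors at a time.

\begin{lemma}\label{Lext}
Let $V$ be a nondegenerate Hermitian ladder. Suppose that either
\begin{enumerate}
\item[{\rm(i)}] $1\le k<N$, $(a,b)\in Z_k$ and $[a,a]=[b,b]$; or
\item[{\rm(ii)}] $k=N$ and $a\in V_{N-1}\setminus d_NV_N$.
\end{enumerate}
Then there is a nondegenerate Hermitian ladder $\widehat V$, of larger total dimension and with the same signatures, which has a subladder mapping isometrically onto $V$. In case {\rm(i)}, passing to $\widehat V$ raises $\rho_k$ by $2$ if $(a,b)\in Z_k'$ and raises $\rho_{k+1}$ by $2$ if $(a,b)\in Z_k''$; there is no other change in the $\rho_j$. In case {\rm(ii)}, no $\rho_j$ changes.
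\end{lemma}

\begin{proof}
In case (i), keep $V_j$ for $j\ne k$ and let $\widehat V_k=V_k\oplus\C e\oplus\C f$. Here $e$ and $f$ are orthogonal to $V_k$, with $[e,e]=[f,f]=0$ and $[e,f]=1$. This preserves nondegeneracy and signatures. Extend the maps leaving degree $k$ by
$$
\hat de=0,\qquad\hat ue=0,\qquad\hat df=a,\qquad\hat uf=b.
$$
Define the maps entering degree $k$ to be their adjoints:
$$
\hat ux=ux+[x,a]e\quad(x\in V_{k-1}),\qquad
\hat dy=dy+[y,b]e\quad(y\in V_{k+1}).
$$
Since $\hat de=0$ and $\hat ue=0$, the relations (\ref{rel}) outside degree $k$ are unaffected. In degree $k$, we have $(\hat u\hat d-\hat d\hat u)e=0$ and
\begin{align*}
(\hat u\hat d-\hat d\hat u)v&=([dv,a]-[uv,b])e=[v,\,ua-db]e=0\qquad(v\in V_k),\\
(\hat u\hat d-\hat d\hat u)f&=ua-db+([a,a]-[b,b])e=0.
\end{align*}
Thus $\widehat V$ is a Hermitian ladder. Omitting $f$ gives a subladder, and sending $e$ to zero maps this subladder isometrically onto $V$. Finally,
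$$
\rho_k=\dim V_{k-1}+\dim V_k-2r(d_k),\qquad
\rho_{k+1}=\dim V_k+\dim V_{k+1}-2r(u_{k+1}).
$$
The rank of $d_k$ rises by one exactly when $a\notin d_kV_k$, and that of $u_{k+1}$ exactly when $b\notin u_{k+1}V_k$. This gives the stated changes.

In case (ii), use the same construction without degree $k+1$. There is no relation to check in degree $N$.
\end{proof}

We can now settle the nilpotent case.

\begin{theorem}\label{Tnil}
Let $A\in\CH^n$ and $T\in\C^{n\times n}$ with $T^N=0$. Put $\rho_k=\rho_k(A,T,T^*)$ and $\sigma_k=\sig M_k(A,T,T^*)$. There is a $W\in\C^{h\times n}$ with $A\equiv W^*DW$ {\rm mod} $(T,T^*)$ if and only if
\begin{equation}\label{cond}
\rho_k+|\sigma_k-s_k|+|\sigma_{k-1}-s_{k-1}|\le h\qquad(1\le k\le N).
\end{equation}
\end{theorem}

\begin{proof}
Give $\K=\K(T^*)$ the forms $[x,y]_k=y^*S_kx$, with $S_k$ formed from $(A,T,T^*)$. By (\ref{rec}), $\K$ is a Hermitian ladder. Since $(\ker T^{*k})^\perp=\R(T^k)$, the radicals of its forms make up the kernel of $\Sigma_A$. Hence $V(A)$, regarded as the quotient of $\K$ by these radicals, is a nondegenerate Hermitian ladder. By Lemmas \ref{Lblock}(b) and \ref{LSigma}(b), its invariants are $\sigma_k$ and $\rho_k$.

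Let $\F_D$ be $\F^h$ with the forms $[x,y]_k=\sum_{j=1}^ky_j^*Dx_{k+1-j}$. It is a nondegenerate Hermitian ladder with signatures $s_k$, and
\begin{equation}\label{pull}
[\Phi_Wx,\Phi_Wy]_k=\sum_{j=1}^ky^*T^{j-1}W^*DW(T^*)^{k-j}x.
\end{equation}
By Lemma \ref{LSigma}(c), $A\equiv W^*DW$ if and only if $\Phi_W$ is isometric. By Lemma \ref{Llift}(b), we must therefore decide whether an isometric morphism $\K\to\F_D$ exists.

\smallskip
{\it Necessity.} Let $G$ be the image of such a morphism, and put $G_0=G\cap G^\perp$. Then $G/G_0$ is isometrically isomorphic to $V(A)$, the ladder $V'=G^\perp/G_0$ is nondegenerate, and
$$
G_0^\perp/G_0\cong V(A)\oplus V'
$$
is an orthogonal sum. The left side has signatures $s_k$, so $\sigma_k(V')=s_k-\sigma_k$. It is a quotient of a subladder of $\F_D$, so $\rho_k+\rho_k(V')\le h$. Lemma \ref{Lsig}, applied to $V'$, gives (\ref{cond}).

\smallskip
{\it Sufficiency.} Call a nondegenerate Hermitian ladder $V$ {\it admissible} if there is an isometric morphism $\K\to V$ and
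$$
\sigma_k(V)=s_k,\qquad\rho_k(V)\le h\qquad(1\le k\le N).
$$
To obtain one, add orthogonally to each $V(A)_k$ a definite space of signature $s_k-\sigma_k$, on which $u$ and $d$ vanish. The resulting $\rho_k$ is the left side of (\ref{cond}). By (\ref{dimb}), admissible ladders have bounded dimension. Choose an admissible $V$ of largest total dimension.

By Lemma \ref{Llift}(a), any ladder $\widehat V$ supplied by Lemma \ref{Lext} also receives an isometric morphism from $\K$. Hence no such $\widehat V$ can have all $\rho_j\le h$. Case (ii) of that lemma shows at once that $d_N$ is surjective. We claim that also
\begin{equation}\label{full}
Z_k'=Z_k''=Z_k\qquad(1\le k<N).
\end{equation}

Suppose that one or both of $Z_k'$, $Z_k''$ are proper. Give $V_{k-1}\oplus V_{k+1}$ the form
$$
\Omega\bigl((a,b),(a',b')\bigr)=[b,b']-[a,a'].
$$
It is nondegenerate, with signature $s_{k+1}-s_{k-1}=0$. Let $L=\{(dv,uv)\mid v\in V_k\}$. By (\ref{adj}), $L^\perp=Z_k$, and by (\ref{rel}), $L\subseteq Z_k'\cap Z_k''$. Thus $\Omega$ induces a nondegenerate form of signature zero on $Z_k/L$.

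Choose $w\in Z_k/L$ outside those of $Z_k'/L$, $Z_k''/L$ that are proper. We may arrange that $\Omega(w,w)=0$. Indeed, if $\Omega(w,w)\ne0$, there is a $w'\perp w$ with $\Omega(w',w')=-\Omega(w,w)$, because the signature is zero. All vectors $w+\zeta w'$ with $|\zeta|=1$ are isotropic. A subspace containing two of them contains $w$, so at most two values of $\zeta$ have to be avoided.

Apply Lemma \ref{Lext}(i) to a representative $(a,b)$ of $w$. If both subspaces are proper, no $\rho_j$ changes. If only $Z_k'$ is proper, then only $\rho_{k+1}$ changes, and it rises by $2$. In this case $\rho_{k+1}(V)<\rho_k(V)$ by Lemma \ref{Lcount}(a). Both numbers have the parity of $p-q$ by Lemma \ref{Lsig}, so $\rho_{k+1}(V)+2\le\rho_k(V)\le h$. If only $Z_k''$ is proper, the same argument applies with $\rho_k$ and $\rho_{k+1}$ exchanged. In every case $\widehat V$ is admissible. This contradiction proves (\ref{full}).

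By (\ref{full}) and Lemma \ref{Lcount}, all $d_k$ are surjective and all $\rho_k(V)$ have a common value $h_0\le h$. The adjoint maps $u_k$ are injective, so $\dim V_k=kh_0$. Use them to identify each $V_k$ with a subspace of $V_N$. By (\ref{rel}), each $d_k$ is then a restriction of the selfadjoint map $t=u_Nd_N$, and
\begin{equation}\label{recover}
V_k=t^{N-k}V_N,\qquad[x,t^{N-k}y]_k=[x,y]_N\quad(x\in V_k,\ y\in V_N).
\end{equation}
Now $t^N=0$, $\dim\ker t=h_0$ and $\dim V_N=Nh_0$, so all Jordan blocks of $t$ have order $N$. Lemma \ref{Lcan} identifies $V_N$, together with $t$ and its form, with the degree $N$ part of $\F_{D_0}$, where $D_0=\diag(I_{p_0},-I_{q_0})$ and $p_0+q_0=h_0$. By (\ref{recover}), this identifies the whole Hermitian ladder $V$ with $\F_{D_0}$.

Since $p_0-q_0=\sigma_1(V)=p-q$ and $h_0\le h$, we have $p_0\le p$ and $q_0\le q$. Thus $V$ embeds isometrically in $\F_D$, which gives the required morphism $\K\to\F_D$.
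\end{proof}

We return to (\ref{phi}), with $T=\ii B$ and $N=m$. Replacing $(A,B,X)$ by $(PAP^*,PBP^{-1},PXP^*)$ changes $\phi(X)$ by a congruence and preserves (\ref{mu}) and (\ref{nu}). We may therefore assume that
\begin{equation}\label{blocks}
T=\diag(zI+T_z),\qquad A=[A_{zw}],
\end{equation}
where $z$ runs over a finite set closed under conjugation and each $T_z$ is nilpotent, possibly of order zero.

\begin{lemma}\label{Lred}
Under {\rm(\ref{blocks})}, let $W\in\C^{h\times m}$ have column blocks $W_z$. Then $\phi(X)=W^*DW$ for some $X\in\CH^m$ if and only if
\begin{equation}\label{local}
A_{z\bar z}\equiv W_z^*DW_{\bar z}\ \ {\rm mod}\ (T_z,T_{\bar z}^*)\qquad\text{whenever }\operatorname{Im}z\ge0.
\end{equation}
Moreover, $\rho_k(z)=\rho_k(A_{z\bar z},T_z,T_{\bar z}^*)$, and $\sigma_k(\omega)=\sig M_k(A_{\omega\omega},T_\omega,T_\omega^*)$ for real $\omega$.
\end{lemma}

\begin{proof}
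We have $BX+XB^*=TY-YT^*$ with $Y=-\ii X$. If this matrix is Hermitian, it is unchanged when $X$ is replaced by $(X+X^*)/2$. Hence $W^*DW$ is a value of $\phi$ exactly when $A\equiv W^*DW$ mod $(T,T^*)$. Apply Lemma \ref{Lloc}, noting that the block of $T^*$ with eigenvalue $z$ has index $\bar z$. The conditions for $z$ and $\bar z$ are conjugate transposes of each other. The statement about $\sigma_k$ follows from Lemma \ref{Lblock}(b), since $\ker(T^*-\omega I)^k$ lies in the block with index $\omega$.
\end{proof}

\begin{theorem}\label{Tmin}
Let $A\in\CH^m$ and $B\in\C^{m\times m}$, and let $\mu_\pm$ and $\rho$ be given by {\rm(\ref{mu})} and {\rm(\ref{nu})}. For integers $p,q\ge0$, there is an $X\in\CH^m$ with $i_+[\phi(X)]\le p$ and $i_-[\phi(X)]\le q$ if and only if
\begin{equation}\label{main}
p\ge\mu_+,\qquad q\ge\mu_-,\qquad p+q\ge\rho.
\end{equation}
In particular,
\begin{align}
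\min_{X\in\CH^m}i_\pm(A-BX-XB^*)&=\mu_\pm,\label{mini}\\
\min_{X\in\CH^m}r(A-BX-XB^*)&=\max\{\mu_++\mu_-,\ \rho\}.\label{minr}
\end{align}
\end{theorem}

\begin{proof}
Assume (\ref{blocks}). The required $X$ exists exactly when (\ref{local}) can be solved. Different conditions in (\ref{local}) involve disjoint sets of unknown blocks, so we may treat them separately.

For non-real $z$, the product $W_z^*DW_{\bar z}$ runs over all matrices of rank at most $h$. By Theorem \ref{TSyl}, the condition is solvable exactly when $\rho_k(z)\le p+q$ for $1\le k\le m$.

For real $z=\omega$, Theorem \ref{Tnil} shows that it is solvable exactly when
$$
\rho_k(\omega)+|\sigma_{k'}(\omega)-(p-q)|+|\sigma_{k''}(\omega)|\le p+q\qquad(1\le k\le m).
$$
Resolving the first absolute value turns these inequalities, taken over all $\omega$, into $p\ge\mu_+$ and $q\ge\mu_-$. They also imply $\rho_k(\omega)\le p+q$. This proves the criterion (\ref{main}). By Lemma \ref{Lsig}, $\mu_\pm$ are nonnegative integers, so (\ref{mini}) and (\ref{minr}) follow.
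\end{proof}

The case $q=0$ gives a closed-form alternative to the test in \cite{Sch}. It also solves a rank minimization problem under a matrix inequality, a type of problem raised at the end of \cite{T13}.

\begin{corollary}
Let $A\in\CH^m$ and $B\in\C^{m\times m}$.
\begin{enumerate}
\item[{\rm(a)}] The inequality $BX+XB^*\preccurlyeq A$ has a Hermitian solution if and only if $\rho_k(\omega)=\sigma_{k'}(\omega)$ for every real eigenvalue $\omega$ of $\ii B$ and all $1\le k\le m$.
\item[{\rm(b)}] In that case, the least rank of $A-BX-XB^*$ over the Hermitian solutions is $\rho$. This equals its least rank over all $X\in\C^{m\times m}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Feasibility means $\mu_-=0$, that is, $\rho_k+|\sigma_{k''}|\le\sigma_{k'}$ for all $\omega$ and $k$. Since $\rho_k\ge|\sigma_{k'}|+|\sigma_{k''}|$ by Lemma \ref{Lsig}, this is equivalent to $\rho_k=\sigma_{k'}$, and it forces $\sigma_{k''}=0$. Then $\mu_+\le\rho$, so (b) follows from (\ref{main}) with $q=0$ and Theorem \ref{TSyl}.
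\end{proof}

The next example shows that the index $k=m$ is needed in (\ref{mu}), and that the inertias of the matrices $M_k(\omega)$ alone do not determine $\mu_\pm$.

\begin{example}\rm
Let $J_n$ be the upper triangular nilpotent Jordan block of order $n$, and let $P_n$ have ones on the antidiagonal and zeros elsewhere. For $(A,T)=(P_n,J_n)$, the matrix $S_k$ is supported on the entries $(a,b)$ with $a+b=n+2-k$, while $\ker T^{*k}$ is spanned by the last $\min\{k,n\}$ unit vectors. Hence $V(A)$ is a single positive line in degree $n$. Thus $(\mu_+,\mu_-)$ is $(1,0)$ for odd $n$ and $(1,1)$ for even $n$, although all terms of (\ref{mu}) with $k<n$ vanish.

Now take $T=\diag(J_1,J_2,J_2,J_3)$ and
$$
A_1=\diag(P_1,P_2,-P_2,P_3),\qquad A_2=\diag(0,0,1,0,0,0,0,0).
$$
For both matrices, the forms in degrees $1,2,3$ have inertias $(1,0),(1,1),(1,0)$, and the other forms vanish. For $A_1$, all maps of $V(A_1)$ are zero, so $\rho_2=\rho_3=3$ and $(\mu_+,\mu_-)=(2,1)$. The matrix $A_2$ is positive semi-definite of rank one, and has $(\mu_+,\mu_-)=(1,0)$.
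\end{example}

\section{The maximal rank and inertias of $A-BX-XB^*$}

We first describe a region in which every inertia is attained exactly. With $T=\ii B$, put
$$
g(z)=\dim\ker(T-zI),\qquad\kappa=\max_{z\notin\mathbb R}\,\bigl(g(z)+g(\bar z)\bigr)\le m.
$$

\begin{theorem}\label{Texact}
Let $A\in\CH^m$ and $B\in\C^{m\times m}$. If the integers $p$ and $q$ satisfy
\begin{equation}\label{bulk}
p\ge m-\nu_-,\qquad q\ge m-\nu_+,\qquad\kappa\le p+q\le m,
\end{equation}
then $i_+[\phi(X)]=p$ and $i_-[\phi(X)]=q$ for some $X\in\CH^m$. In particular, if $B$ is nonderogatory, every pair with $p,q\ge1$ and $p+q\le m$ occurs.
\end{theorem}

\begin{proof}
Assume (\ref{blocks}), and keep $h$, $D$ and $N=m$ as before. It suffices to solve (\ref{local}) with $r(W)=h$. Divide the indices into groups $\{\omega\}$ with $\omega$ real and $\{z,\bar z\}$ with $z$ non-real. For each group, let $\widehat T$ be $T_\omega$ or $\diag(T_z,T_{\bar z})$, and let $\widehat A$ be the corresponding principal submatrix of $A$. The condition (\ref{local}) for this group follows from
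\begin{equation}\label{group}
\widehat A\equiv\widehat W^*D\widehat W\ \ {\rm mod}\ (\widehat T,\widehat T^*).
\end{equation}

{\it Step 1. We arrange that some injective $W^0:\ker\widehat T^*\to\C^h$ satisfies $(W^0y)^*DW^0x=y^*\widehat Ax$.}
For a group $\{\omega\}$, let the form $y^*\widehat Ax$ on $\ker\widehat T^*$ have partial inertias $\pi_\pm$ and nullity $\delta$. By Lemma \ref{Lblock}(b), $\pi_\pm+\delta=m-i_\mp[M_1(\omega)]$. Thus $\pi_++\delta\le p$ and $\pi_-+\delta\le q$. Diagonalize the form with entries $\pm1$ and $0$. Send the positive and negative basis vectors to unit vectors of the same sign for $D$, and each null basis vector to the sum of a positive and a negative unit vector, using no unit vector twice.

For a group $\{z,\bar z\}$, let $\Gamma$ be the matrix of the pairing $y^*A_{z\bar z}x$ in bases of $\ker T_z^*$ and $\ker T_{\bar z}^*$. Let $D_1$ be the leading block of $D$ of order $g(z)$. Since $h\ge\kappa$, we can take
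$$
W^0=\begin{bmatrix}I&D_1\Gamma\\0&I\\0&0\end{bmatrix}.
$$
The upper right block of $W^{0*}DW^0$ is $\Gamma$. The blocks $A_{zz}$ and $A_{\bar z\bar z}$ do not occur in (\ref{local}), so we may replace them by Hermitian blocks for which the diagonal parts agree as well.

\smallskip
{\it Step 2. The map $W^0$ extends to a solution of {\rm(\ref{group})}.}
Use the forms from the proof of Theorem \ref{Tnil}. Suppose that $k\ge2$ and that $\widehat W$ has been defined on $\ker(\widehat T^*)^{k-1}$ so that $\Phi_{\widehat W}$ preserves the forms in degrees below $k$. Extend it arbitrarily to a complement $L$ of this space in $\ker(\widehat T^*)^k$. By (\ref{adj}), the form in degree $k$ is preserved whenever one argument lies in $\ker(\widehat T^*)^{k-1}$. Adding a map $\Delta$ to $\widehat W|_L$ changes the form (\ref{pull}) on $L$ by
$$
\Delta^*K+K^*\Delta,\qquad K=DW^0(\widehat T^*)^{k-1}|_L.
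$$
Since $K$ is injective, this expression takes every Hermitian value. We can thus correct the form on $L$, and induction gives (\ref{group}).

The null space of $\Phi_{\widehat W}$ in degree $N$ is invariant under the nilpotent matrix $\widehat T^*$ and meets $\ker\widehat T^*$ trivially. It is therefore zero. Consequently, as the coefficients of $G(t)=\sum_{j<N}G_jt^j$ run over $\C^{h\times h}$, the matrix
$$
\widehat W_G=\sum_{j<N}G_j\widehat W(\widehat T^*)^j
$$
runs over all matrices of its size.

\smallskip
{\it Step 3. We make the rank of $W$ equal to $h$.}
Take $G(t)=\exp\bigl(\ii D\sum_{j<N}H_jt^j\bigr)$ modulo $t^N$, with all $H_j$ Hermitian. Then $\sum_{j,l}G_j^*DG_lt^{j+l}=D$ modulo $t^N$. Since $\widehat TY\equiv Y\widehat T^*$ for every $Y$,
$$
\widehat W_G^*D\widehat W_G\equiv\sum_{j,l}\widehat W^*G_j^*DG_l\widehat W(\widehat T^*)^{j+l}=\widehat W^*D\widehat W.
$$
So $\widehat W_G$ also solves (\ref{group}). Choose the $H_j$ independently for the different groups, and assemble the $\widehat W_G$ into $W\in\C^{h\times m}$.

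Suppose that the leading $h\times h$ minor of $W$ vanished for all Hermitian choices. It is an entire function of the entries of the $H_j$, and the Hermitian matrices are a real form of $\C^{h\times h}$. It would therefore vanish for all complex $H_j$, and hence for all $G$ near $I$. Being a polynomial in the $G_j$, it would vanish for all $G$. This contradicts Step 2, so some choice has $r(W)=h$.

If $B$ is nonderogatory, then $m-\nu_\pm\le1$ and $\kappa\le2$, which gives the last assertion.
\end{proof}

\begin{theorem}\label{Tmax}
Let $A\in\CH^m$ and $B\in\C^{m\times m}$, and let $\nu_\pm$ be given by {\rm(\ref{nu})}. For integers $p,q\ge0$, there is an $X\in\CH^m$ with $i_+[\phi(X)]\ge p$ and $i_-[\phi(X)]\ge q$ if and only if
\begin{equation}\label{upper}
p\le\nu_+,\qquad q\le\nu_-,\qquad p+q\le m.
\end{equation}
In particular,
\begin{align}
\max_{X\in\CH^m}i_\pm(A-BX-XB^*)&=\nu_\pm,\\
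\max_{X\in\CH^m}r(A-BX-XB^*)&=\min\{\nu_++\nu_-,\ m\}.
\end{align}
\end{theorem}

\begin{proof}
For real $\omega$, put $E=T-\omega I$. Then $\phi(X)=A+E(\ii X)+(\ii X)^*E^*$, so $M_1(\omega)$ is congruent to
\begin{equation}\label{border}
\begin{bmatrix}\phi(X)&E\\E^*&0\end{bmatrix}.
\end{equation}
Hence $i_\pm[\phi(X)]\le\nu_\pm$, and (\ref{upper}) is necessary.

Assume (\ref{upper}). If $\nu_++\nu_-\ge m$, increase $p$ and $q$ within (\ref{upper}) until $p+q=m$. Then (\ref{bulk}) holds, and Theorem \ref{Texact} applies.

Suppose that $\nu_++\nu_-<m$, and let $\nu_+$ and $\nu_-$ be attained at $\omega$ and $\omega'$. By Lemma \ref{Lblock}(b), $r(T-\omega I)+r(T-\omega'I)<m$, which forces $\omega=\omega'$. Let the columns of $R\in\C^{m\times\delta}$ be a basis of the radical of the form $y^*Ax$ on $\ker E^*$. The same lemma gives $\nu_++\nu_-=m+r(E)-\delta$, so $\delta>r(E)$. By the choice of $R$, we have $E^*R=0$ and $AR=EZ$ for some $Z$. Thus
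$$
\phi(X)R=E(Z+\ii XR).
$$
Since $R$ has full column rank, the right side has rank $r(E)$ for some complex $X$. A nonzero polynomial in the entries of $X$ cannot vanish on $\CH^m$, so the same is true for some Hermitian $X$. For this $X$, we have $E=\phi(X)RY$ for some $Y$, and $R^*\phi(X)R=0$. Hence (\ref{border}) is congruent to $\diag(\phi(X),0)$, and $i_\pm[\phi(X)]=\nu_\pm$ for both signs.
\end{proof}

\section{Concluding remarks}

Theorems \ref{Tmin} and \ref{Tmax} also cover $A-EXF^*-FXE^*$ whenever $E,F\in\C^{m\times m}$ form a regular pencil. Choose a real $\tau$ for which $P=F+\ii\tau E$ is nonsingular. Then
$$
P^{-1}(A-EXF^*-FXE^*)(P^{-1})^*=P^{-1}A(P^{-1})^*-(P^{-1}E)X-X(P^{-1}E)^*.
$$
The choice $E=\frac12(I+G)$, $F=I-G$ gives the Stein residual $A-X+GXG^*$ for every square matrix $G$.

Two questions are not settled here.
\begin{enumerate}
\item[(a)] We have found all minimal and all maximal elements of the set of inertias of $\phi(X)$, in the componentwise order, and have shown that it contains the region (\ref{bulk}). We have not determined the whole set. It can have gaps: for $A=0$ and $B=\diag(0,\ii)$, only $(0,0)$ and $(1,1)$ occur.
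\item[(b)] Our matrices $X$ are complex. For real $A$ and $B$, one may ask whether real symmetric matrices $X$ attain the same extremal values.
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{Cain} B.E. Cain, The inertia of a Hermitian matrix having prescribed diagonal blocks, Linear Algebra Appl. 37 (1981), 173--180.
\bibitem{FW} A. Ferrante and H.K. Wimmer, Roth's similarity theorem and rank minimization in the presence of nonderogatory or semisimple eigenvalues, Linear Multilinear Algebra 61 (2013), 217--231.
\bibitem{GLR} I. Gohberg, P. Lancaster and L. Rodman, Indefinite Linear Algebra and Applications, Birkh\"auser, Basel, 2005.
\bibitem{KP1} H. Kraft and C. Procesi, Closures of conjugacy classes of matrices are normal, Invent. Math. 53 (1979), 227--247.
\bibitem{KP2} H. Kraft and C. Procesi, On the geometry of conjugacy classes in classical groups, Comment. Math. Helv. 57 (1982), 539--602.
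\bibitem{LW} M. Lin and H.K. Wimmer, The generalized Sylvester matrix equation, rank minimization and Roth's equivalence theorem, Bull. Aust. Math. Soc. 84 (2011), 441--443.
\bibitem{LT} Y. Liu and Y. Tian, Max-min problems on the ranks and inertias of the matrix expressions $A-BXC\pm(BXC)^*$ with applications, J. Optim. Theory Appl. 148 (2011), 593--622.
\bibitem{MS} G. Marsaglia and G.P.H. Styan, Equalities and inequalities for ranks of matrices, Linear Multilinear Algebra 2 (1974), 269--292.
\bibitem{RR} A.C.M. Ran and L. Rodman, Factorization of matrix polynomials with symmetries, SIAM J. Matrix Anal. Appl. 15 (1994), 845--864.
\bibitem{Roth} W.E. Roth, The equations $AX-YB=C$ and $AX-XB=C$ in matrices, Proc. Amer. Math. Soc. 3 (1952), 392--396.
\bibitem{Sch} C.W. Scherer, A complete algebraic solvability test for the nonstrict Lyapunov inequality, Systems Control Lett. 25 (1995), 327--335.
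\bibitem{SZZ} S. Shi, J. Zhang and Y. Zhang, A $3\times3$ counterexample to Lin and Wimmer's rank-minimization conjecture associated with Roth's similarity theorem, arXiv:2609.07113, 2026.
\bibitem{T10} Y. Tian, Equalities and inequalities for inertias of Hermitian matrices with applications, Linear Algebra Appl. 433 (2010), 263--296.
\bibitem{T13} Y. Tian, How to solve three fundamental linear matrix inequalities in the L\"owner partial ordering, arXiv:1301.6752, 2013.
\bibitem{Woe} H.J. Woerdeman, Minimal rank completions for block matrices, Linear Algebra Appl. 121 (1989), 105--122.
\end{thebibliography}

\end{document}
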